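\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Does the Weight Constraint Bind? Exact Efficiency Bounds for Large Portfolios with TE Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a weight constraint binds in an optimal tracking error portfolio depends on the entire precision matrix of returns. We find the exact asymptotic limit on how well this can be decided, and on how well smooth portfolio characteristics can be estimated, in a Gaussian factor model with $p$ assets, $T$ periods and $p/T\to\gamma\in(0,\infty)$. Suppose that the precision matrix of errors has at most $T^{\beta}$ nonzero elements per row. The contribution of the errors to the efficient variance is then the classical one multiplied by $1+\gamma+\cdots+\gamma^{k-1}$, where $k<1/(1-2\beta)<k+1$. The efficiency bound therefore jumps infinitely often, at sparsity $T^{1/4},T^{1/3},T^{3/8},\ldots$, while the rate of convergence stays at $\sqrt T$. For $\beta\ge1/2$ the multiplier is the full geometric series. A correction of order $k$ to residual nodewise regression attains the bound and gives an asymptotically minimax test of whether the constraint binds. The lower bound applies to all estimators and tests. The results allow $p>T$ together with a bounded Sharpe Ratio.
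\end{abstract}

\section{Introduction}

A fund that is evaluated against a benchmark usually faces two restrictions. One limits its tracking error (TE), the standard deviation of its return in excess of the benchmark. The other caps the share that it may hold in a sector or asset class. \cite{bbmp} show that the optimal portfolio has one form when the cap is slack and another when it binds. Which form applies is determined by the sign of one number, and this number depends on every element of the precision matrix of returns. With $p$ assets and $T<p$ periods, the sample covariance matrix cannot even be inverted.

\cite{cf} propose to make this decision from the data. Their CROWN method estimates a sparse precision matrix of factor model errors by nodewise regression and substitutes it in the portfolio formulas. With $\bar s$ nonzero elements per row, their error bound for the deciding quantity is at least of order $\bar s^2\sqrt{\ln p/T}$. It needs $\bar s=o(T^{1/4})$, and with a bounded Sharpe Ratio their results need $p<T$.

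This leaves the following question: ``{\it How well can any method tell whether the constraint binds, and estimate the characteristics of the optimal portfolio, when the number of assets is proportional to the time span?}'' We give an exact answer for Gaussian returns. Let $p/T\to\gamma$ and $\bar s=T^{\beta+o(1)}$. The smallest attainable asymptotic variance, in the local minimax sense, is
\begin{equation}\label{main}
v_k=\sigma_f^2+\sigma_u^2\,(1+\gamma+\cdots+\gamma^{k-1})
\qquad\text{when}\qquad \frac{k-1}{2k}<\beta<\frac{k}{2k+2}.
\end{equation}
Here $\sigma_f^2$ and $\sigma_u^2$ are the classical delta method variances that come from the factors and from the errors. The classical bound is thus correct below sparsity $T^{1/4}$ and unattainable above it. Root-$T$ inference remains possible for all $\beta<1/2$, but its cost rises in infinitely many discrete steps. For $\beta\ge1/2$ the multiplier is $1/(1-\gamma)$ if $\gamma<1$ and infinite otherwise.

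The closest literature has three strands. The first concerns sparse precision matrices. \cite{callot} and \cite{cmv} prove consistency of nodewise portfolio estimators. \cite{ren} obtain optimal inference for single elements. \cite{jvdg} derive Cram\'er--Rao bounds for linear functionals and show that first order debiasing attains them for single elements. Bounds of this type correspond to $k=1$ in (\ref{main}).

The second strand does not use sparsity. For $p<T$ the Wishart distribution gives exact inference on portfolio weights, as in \cite{bj}. For $p>T$, \cite{kv} estimate precision matrix quadratic forms with U-statistics and prove sample complexity lower bounds at a fixed accuracy. \cite{hlp} construct consistent estimators of such forms, including the optimal Sharpe Ratio. These papers do not give efficiency bounds for $p>T$.

The third strand is higher order bias correction, developed by \cite{robins} and \cite{lmnr}; see also \cite{kolt}, \cite{ck} and \cite{llgl}. The efficiency results there concern attaining the classical bound. That a quadratic term can inflate the variance of a particular estimator is known from \cite{cjn}.

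Our estimator applies the series of \cite{robins} and \cite{kv} to a nodewise pilot, and we claim no novelty for that series. There are three main differences from earlier work. First, we prove that the variance of each of the first $k$ terms of the series is unavoidable, with its exact constant. To our knowledge, no efficiency bound of this form was known. Second, the proof uses two constructions. One is a family of priors under which the data reduce to a Gaussian shift experiment with one free parameter for each order of the series. The other shows that sparse precision matrices can imitate dense perturbations in total variation. Third, we obtain the minimax power and the minimax error probability for the decision studied by \cite{cf}.

Section 2 introduces the model. Section 3 analyzes the corrected estimator, and Section 4 gives the efficiency bound. Section 5 considers TE with an inequality constraint on the weights. Section 6 concludes. All proofs are in the Appendix.

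\section{Model}

The $p\times1$ vector of excess returns follows
\[
y_t=\alpha+Bf_t+u_t,\qquad t=1,\ldots,T,
\]
where the $K$ factors $f_t$ are observed and have mean $\lambda$ and covariance matrix $\Sigma_f$. The errors have mean zero and covariance matrix $\Sigma_u$. Put $\Omega:=\Sigma_u^{-1}$, $\mu:=\alpha+B\lambda$ and $\Theta:=(B\Sigma_fB'+\Sigma_u)^{-1}$.

Let $1_p$ be the vector of ones and $1_R$ the indicator vector of the restricted assets. For a given risk tolerance $\kappa>0$, the optimal deviation from the benchmark under a TE constraint is
\[
w_d^*=\kappa\left[\frac{\Theta\mu}{1_p'\Theta\mu}-\frac{\Theta1_p}{1_p'\Theta1_p}\right].
\]
Its total weight on $R$ is $\kappa w_u$, where
\begin{equation}\label{wu}
w_u:=\frac{1_R'\Theta\mu}{1_p'\Theta\mu}-\frac{1_R'\Theta1_p}{1_p'\Theta1_p}.
\end{equation}
A cap $1_R'w_d\le\omega$ changes the optimum exactly when $\kappa w_u>\omega$; see \cite{bbmp}. We then say that it binds.

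We treat two cases together.
\begin{itemize}
\item[(a)] {\it Exact factor pricing.} It is known that $\alpha=0$, and we set $A:=[1_p,1_R,B]$. The Sharpe Ratio is bounded, since $\mu'\Theta\mu\le\lambda'\Sigma_f^{-1}\lambda$.
\item[(b)] {\it Pervasive pricing errors.} We set $A:=[1_p,1_R,B,\alpha]$. Under the assumptions below $\mu'\Theta\mu$ is of order $p$.
\end{itemize}
Case (a) is the model written down by \cite{cf}. We include case (b) because their main theorems assume $|1_p'\Theta\mu|\ge cp$, whereas in case (a) the Cauchy--Schwarz inequality gives $1_p'\Theta\mu=O(\sqrt p)$.

Let $q$ be the number of columns of $A$, and define the $q\times q$ matrix
\[
G:=A'\Omega A/p .
\]
Index its blocks by the columns of $A$. For columns $x,z$ of $A$, the Sherman--Morrison--Woodbury formula gives
\begin{equation}\label{smw}
\begin{aligned}
x'\Theta z/p&=G_{xz}-G_{xB}(G_{BB}+\Sigma_f^{-1}/p)^{-1}G_{Bz},\\
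x'\Theta B\lambda&=G_{xB}(G_{BB}+\Sigma_f^{-1}/p)^{-1}\Sigma_f^{-1}\lambda .
\end{aligned}
\end{equation}
Hence $w_u$ is a function of $(G,\lambda,\Sigma_f)$.

\subsection{Assumptions}

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_{l_\infty}$ is the largest absolute row sum, and $\|\cdot\|_\infty$ is the largest absolute element. The positive constants $c,C$ may change from line to line. The parameter $\vartheta=(\alpha,B,\lambda,\Sigma_f,\Omega)$ may depend on $T$.

\begin{assum}\label{a1}
The vectors $(f_t,u_t)$ are i.i.d.\ Gaussian, with $f_t$ independent of $u_t$. The number of factors is fixed, and $p/T\to\gamma\in(0,\infty)$.
\end{assum}

\begin{assum}\label{a2}
(i). The eigenvalues of $\Omega$ lie in $[c,C]$. Each row has at most $\bar s=T^{\beta+o(1)}$ nonzero elements, with $0\le\beta\le1$. (ii). $(G,\lambda,\Sigma_f)\to(G_*,\lambda_*,\Sigma_*)$, where $G_*$ and $\Sigma_*$ are positive definite.
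\end{assum}

\begin{assum}\label{a3}
The target is a scalar $\psi=g_T(G,\lambda,\Sigma_f)$. On a neighborhood of $(G_*,\lambda_*,\Sigma_*)$ the known functions $g_T$ are continuously differentiable, and they and their gradients converge uniformly to a function $g$ and its gradient.
\end{assum}

Assumption \ref{a2}(ii) requires dispersed loadings, and that both $R$ and its complement contain a nonvanishing fraction of the assets. By (\ref{smw}), Assumption \ref{a3} holds for $w_u$ provided that
\begin{equation}\label{nd}
1_p'\Theta\mu\ \text{ in case (a), or }\ 1_p'\Theta\mu/p\ \text{ in case (b), has a nonzero limit.}
\end{equation}
It also holds for the weight $1_R'\Theta1_p/1_p'\Theta1_p$ of the global minimum variance portfolio on $R$, for its scaled variance $p/1_p'\Theta1_p$, and in case (b) for the scaled squared Sharpe Ratio $\mu'\Theta\mu/p$. Any fixed number of sector indicators may be included in $A$ without changing the proofs.

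Let $(H,g_\lambda,H_f)$ be the gradient of $g$ at the limit point, with $H$ and $H_f$ symmetric, so that $dg=\tr(H\,dG)+g_\lambda'd\lambda+\tr(H_f\,d\Sigma_f)$. Define
\[
\sigma_u^2:=2\tr[(HG_*)^2],\qquad \sigma_f^2:=g_\lambda'\Sigma_*g_\lambda+2\tr[(H_f\Sigma_*)^2],
\]
\[
v_k:=\sigma_f^2+\sigma_u^2\sum_{j=0}^{k-1}\gamma^j,\qquad v_\infty:=\lim_{k\to\infty}v_k,\qquad \beta_k:=\frac{k-1}{2k}.
\]

The lower bound is local to a reference market, for which we need the following.

\begin{assum}\label{a4}
The reference parameter $\vartheta_0=(\alpha_0,B_0,\lambda_*,\Sigma_*,\Omega_0)$ satisfies Assumption \ref{a2}. Each row of $\Omega_0$ has at most $\bar s/2$ nonzero elements, and $\|A_0\|_\infty+\|\Omega_0\|_{l_\infty}+\|\Omega_0^{-1}\|_{l_\infty}\le C$.
\end{assum}

This allows a diagonal $\Sigma_u$, and also the Toeplitz design in the main simulations of \cite{cf}. Let $\mathcal N_T$ be the set of parameters for which $\Omega$ has at most $\bar s$ nonzero elements per row and
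\[
\|\Omega-\Omega_0\|+\|A-A_0\|_\infty+\|\lambda-\lambda_*\|+\|\Sigma_f-\Sigma_*\|\le 1/\ln T .
\]
Every sequence in $\mathcal N_T$ satisfies Assumption \ref{a2} with the same limit point.

\section{Higher Order Correction of Nodewise Regression}

Regress returns on a constant and the factors, and let $\hat A$ be $A$ with the OLS coefficients in place of the unknown columns. Multiply the $T\times p$ matrix of returns by an orthonormal basis of the orthogonal complement of the $K+1$ regressors. This produces rotated residuals $x_1,\ldots,x_{T-K-1}$. They are i.i.d.\ $N(0,\Sigma_u)$ and independent of $\hat A$ and the factors.

Apply nodewise regression to the first $n_0:=\lfloor T/\ln T\rfloor$ of them, with penalty a sufficiently large multiple of $\sqrt{\ln p/n_0}$, and call the result $\hat\Omega$. For Gaussian data with eigenvalues in $[c,C]$ and $\bar s\ln p/n_0\to0$, Theorem 2.4 of \cite{vdg} gives $\|\hat\Omega-\Omega\|_{l_\infty}=O_p(\bar s\sqrt{\ln p/n_0})$. As in \cite{yuan}, let $P$ be a symmetric matrix closest to $\hat\Omega$ in $\|\cdot\|_{l_\infty}$. Then
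\begin{equation}\label{pilot}
\|P-\Omega\|\le\|P-\Omega\|_{l_\infty}\le2\|\hat\Omega-\Omega\|_{l_\infty}=O_p(T^{\beta-1/2+o(1)}).
\end{equation}

Let $\U_j$ denote the average over all ordered $j$-tuples $(t_1,\ldots,t_j)$ of distinct indices among the remaining residuals. Define the symmetric matrix
\begin{equation}\label{Ghat}
\hat G_k:=\frac1p\,\hat A'P\Big\{I+\sum_{j=1}^k\U_j\big[(I-x_{t_1}x_{t_1}'P)\cdots(I-x_{t_j}x_{t_j}'P)\big]\Big\}\hat A .
\end{equation}
Given $P$, the $j$th term is unbiased for $(I-\Sigma_uP)^j$. So (\ref{Ghat}) estimates a truncation of the series $\Omega=P\sum_{j\ge0}(I-\Sigma_uP)^j$. For fixed $k$ it can be computed in polynomial time. When $\gamma<1$ we also define, using all the residuals,
\[
\hat G_\infty:=\frac{T-K-1-p}{p}\,\hat A'\Big(\sum_tx_tx_t'\Big)^{-1}\hat A .
\]
Let $\hat\lambda,\hat\Sigma_f$ be the sample moments of the factors, and set $\hat\psi_k:=g_T(\hat G_k,\hat\lambda,\hat\Sigma_f)$. Let $\hat v_k$ be $v_k$ evaluated at these estimates, with $g_T$ and $p/T$ in place of $g$ and $\gamma$.

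\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a3},

(i). if $k\ge1$ is fixed and $\beta<\beta_{k+1}$, then
\[
\sqrt T(\hat\psi_k-\psi)\xrightarrow{d}N(0,v_k),\qquad \hat v_k\xrightarrow{p}v_k;
\]

(ii). if $\gamma<1$, the same holds for $k=\infty$ and every $\beta$, with $v_\infty=\sigma_f^2+\sigma_u^2/(1-\gamma)$.
\end{thm}

\noindent{\bf Remarks}. 1. The theorem holds along every sequence of parameters that satisfies the assumptions. It therefore holds uniformly over $\mathcal N_T$.

2. Part (i) gives root-$T$ inference for every $\gamma$ and every $\beta<1/2$, including case (a). Part (ii) is classical Wishart theory and is included for comparison.

3. Choosing $k$ requires an upper bound on $\beta$. A value that is too large keeps inference valid and increases the variance by a constant factor.

\section{The Efficiency Bound}

One might hope to remove the terms $\gamma,\gamma^2,\ldots$ from $v_k$ with a better pilot or a better use of sparsity. Our main result shows that this cannot be done. By a loss function we mean an even, continuous function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Define
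\[
\mathcal R_T(\ell):=\inf_{\tilde\psi}\ \sup_{\vartheta\in\mathcal N_T}\E_\vartheta\,\ell\big(\sqrt T(\tilde\psi-\psi(\vartheta))\big),
\]
where the infimum is over all estimators. Let $Z$ be standard normal.

\begin{thm}\label{t2}
Under Assumptions \ref{a1}, \ref{a3} and \ref{a4},

(i). if $k\ge1$ and $\beta>\beta_k$, then for every loss function
\[
\liminf_{T\to\infty}\mathcal R_T(\ell)\ge\E\,\ell(\sqrt{v_k}Z);
\]

(ii). if $\beta_k<\beta<\beta_{k+1}$ and $\ell$ is bounded, then $\mathcal R_T(\ell)\to\E\,\ell(\sqrt{v_k}Z)$, and $\hat\psi_k$ attains the limit;

(iii). if $\beta\ge1/2$ and $\gamma<1$, the conclusion of (ii) holds with $k=\infty$. If $\beta\ge1/2$, $\gamma\ge1$ and $H\ne0$, then $\mathcal R_T(\ell)\to\sup\ell$, so no estimator is uniformly root-$T$ consistent.
\end{thm}

\noindent{\bf Remarks}. 1. The table gives the multiplier of $\sigma_u^2$ at the two ratios used in the simulations of \cite{cf}.
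\begin{center}
\begin{tabular}{lccccc}\hline
$\beta$&$(0,\frac14)$&$(\frac14,\frac13)$&$(\frac13,\frac38)$&$(\frac38,\frac25)$&$[\frac12,1]$\\ \hline
$\gamma=0.8$&1&1.8&2.44&2.952&5\\
$\gamma=2$&1&3&7&15&$\infty$\\ \hline
\end{tabular}
\end{center}

2. No unbiasedness or regularity is imposed on the estimators. The lower bound holds even if $\alpha$, $B$ and $\vartheta_0$ are known. It carries over to any larger model that contains these Gaussian markets, such as one that allows mixing data.

3. The location of the jumps can be understood as follows. A sparse matrix with elements of size $T^{-1/2}$ can imitate a dense perturbation $\Delta$ of spectral norm about $\epsilon=\bar s/\sqrt T$. For $\Sigma_u=I+\Delta$ and a unit vector $a$, we have $a'\Omega a=\sum_j(-1)^ja'\Delta^ja$. The $j$th term can be estimated with variance $2\gamma^{j-1}/T$. It may be ignored if $\epsilon^j\ll T^{-1/2}$. If $\epsilon^j\gg T^{-1/2}$, that is if $\beta>\beta_j$, the proof shows that it acts as a separate free parameter.

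4. At a critical value $\beta=\beta_k$, $k\ge2$, our results place the bound between $v_{k-1}$ and $v_k$. We do not determine it there, nor at $\beta=0$.

\section{TE with an Inequality Constraint on the Weights}

We now take $\psi=\kappa w_u-\omega$, so that the constraint binds when $\psi>0$. The element $1_R'\Omega1_p/p$ of $G$ enters (\ref{wu}) only through the numerator of the second ratio. Hence $H\ne0$ and $\sigma_u^2>0$, and every jump in (\ref{main}) is present in this problem.

Let $\Phi$ be the standard normal distribution function, fix a level $a\in(0,1)$, and put $z_a:=\Phi^{-1}(1-a)$. The reference market is placed on the boundary between the two regimes.

\begin{thm}\label{t3}
Let Assumptions \ref{a1} and \ref{a4} and condition (\ref{nd}) hold, with $\psi(\vartheta_0)=0$. Let $\beta_k<\beta<\beta_{k+1}$, or let $\beta\ge1/2$, $\gamma<1$ and $k=\infty$. Fix $t>0$. All suprema and infima over parameters are taken within $\mathcal N_T$.

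(i). The test $\hat\phi:=1\{\sqrt T\hat\psi_k>z_a\sqrt{\hat v_k}\}$ satisfies
\[
\limsup_T\sup_{\psi\le0}\E\hat\phi\le a,\qquad \liminf_T\inf_{\psi\ge t/\sqrt T}\E\hat\phi\ge\Phi(t/\sqrt{v_k}-z_a).
\]

(ii). Every sequence of tests with $\limsup_T\sup_{\psi\le0}\E\phi\le a$ satisfies
\[
\limsup_T\inf_{\psi\ge t/\sqrt T}\E\phi\le\Phi(t/\sqrt{v_k}-z_a).
\]

(iii). Among all rules that declare the constraint binding or non-binding, the smallest worst case error probability over $|\psi|\ge t/\sqrt T$ converges to $\Phi(-t/\sqrt{v_k})$. The sign of $\hat\psi_k$ attains this limit.

If instead $\beta\ge1/2$ and $\gamma\ge1$, then for every $t$ the bound in (ii) is $a$ and the limit in (iii) is $1/2$.
\end{thm}

\noindent{\bf Remarks}. 1. For $\beta<1/2$, Theorem \ref{t1} shows that the correct regime is selected with probability approaching one whenever $\sqrt T|\kappa w_u-\omega|\to\infty$. The order of this margin involves neither $\bar s$ nor $\ln p$. Part (iii) shows that it cannot be reduced.

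2. Sparsity affects the constant only. The margin needed for worst case error probability $a<1/2$ is $z_a\sqrt{v_k/T}$, to first order.

3. In case (a) one may fix the TE and let $\kappa$ be unknown:
\[
\kappa=\mathrm{TE}\cdot\left[\frac{\mu'\Theta\mu}{(1_p'\Theta\mu)^2}-\frac1{1_p'\Theta1_p}\right]^{-1/2}.
\]
By (\ref{smw}), $\kappa w_u-\omega$ still satisfies Assumption \ref{a3}. The theorem then holds with the gradient of this function.

\section{Conclusion and Discussion}

When $p$ is proportional to $T$, the efficient variance for smooth characteristics of an optimal portfolio contains a geometric series in $p/T$. Sparsity determines where the series is cut. Corrected nodewise regression attains this variance and decides optimally whether a weight constraint binds.

Our attainability results use i.i.d.\ Gaussian returns, a fixed number of factors and bounded error eigenvalues. In these respects the assumptions of \cite{cf} are more general. The results concern scalar characteristics and not the full vector of weights. They are asymptotic, and we make no claim about the best order $k$ in a given finite sample.

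\newpage
\begin{center}{\bf\Large Appendix}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Section A.1 proves Theorem \ref{t1}. Section A.2 builds least favorable priors on dense matrices, and Section A.3 transfers them to sparse matrices. Section A.4 proves Theorems \ref{t2} and \ref{t3}.

A GOE matrix is a symmetric $q\times q$ matrix $Y$ whose elements on and above the diagonal are independent and centered Gaussian, with variance 2 on the diagonal and 1 off it. Thus $\operatorname{var}\tr(HY)=2\tr(H^2)$ for symmetric $H$. A frame is a matrix with orthonormal columns, and a Haar frame is a uniformly distributed one. We write $P_\Omega$ for the law of $T$ independent $N(0,\Omega^{-1})$ vectors and TV for total variation distance. A kernel is a Markov kernel, that is, a randomized map of the data.

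\section{Proof of Theorem 1}

Let $z_1,\ldots,z_n$ be i.i.d.\ $N(0,I_p)$ with $n/T\to1$, and put $\zeta_t:=z_tz_t'-I$.

\begin{lemma}\label{l1}
(i). For fixed $l\ge1$, vectors $a,b$ and diagonal matrices $D_1,\ldots,D_{l-1}$,
\[
\E\,\big|\U_l[a'\zeta_{t_1}D_1\zeta_{t_2}\cdots D_{l-1}\zeta_{t_l}b]\big|^2\le\frac{C}{T}\|a\|^2\|b\|^2\prod_r\|D_r\|^2 .
\]
(ii). For a $p\times q$ frame $E$, the matrices $\sqrt T\,\U_l[E'\zeta_{t_1}\cdots\zeta_{t_l}E]$, $l=1,\ldots,k$, have a joint law that does not depend on $E$. They converge in law to $\gamma^{(l-1)/2}Y_l$, where the $Y_l$ are independent GOE matrices.
\end{lemma}

{\bf Proof of Lemma \ref{l1}}. (i). Expand the statistic in the monomials $\prod_{r=1}^l(\zeta_{t_r})_{i_{r-1}i_r}$. Each has second moment at most $2^l$. Two monomials are orthogonal unless they use the same set of times, with the same unordered pair of asset indices at each time. So each is correlated with at most $2^ll!$ monomials, and the second moment is at most $C$ times the sum of the squared coefficients. That sum is at most $Cn^{-l}p^{l-1}\|a\|^2\|b\|^2\prod_r\|D_r\|^2$.

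(ii). By rotation invariance let $E$ consist of the first $q$ coordinate vectors, so that $i_0,i_l\le q$. Discard the monomials in which $i_1,\ldots,i_{l-1}$ are not distinct or are not all larger than $q$. There are $O(n^lp^{l-2})$ of them, and by the argument in (i) they contribute $O(T^{-1})$ to the second moment. Each remaining monomial has $2l-1$ distinct labels, namely its times and its interior assets. Its coefficient is of order $T^{-1/2}$ per label.

Expand a joint moment as a sum over tuples of monomials. A tuple has expectation zero if some label occurs in only one monomial. Among the other tuples, those in which some label occurs in three or more monomials contribute $O(T^{-1/2})$, by counting labels. Suppose then that every label occurs in exactly two monomials and that the expectation is nonzero. Two monomials that share a time must have the same pair of assets at that time. Two that share an interior asset $i$ must share both adjacent times, because each variable $z_{t,i}$ must occur an even number of times. Moving along the sequence of labels, we see that the two monomials coincide up to reversal. Different pairs use disjoint times and are independent.

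The moments therefore converge to those given by Wick's formula. Different orders $l$ are uncorrelated, and the elements $(i,j)$ and $(i',j')$ of order $l$ have limiting covariance $\gamma^{l-1}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})$. {\bf Q.E.D.}

\medskip
{\bf Proof of Theorem \ref{t1}}. Put $\tilde A:=\Omega^{1/2}\hat A/\sqrt p$ and $\tilde G:=\tilde A'\tilde A$. Given the factors, each estimated column of $\hat A-A$ is centered Gaussian with covariance matrix $O_p(T^{-1})\Sigma_u$. The terms of $\tilde G-G$ that are linear in these errors are $O_p((pT)^{-1/2})$, and the quadratic terms are $O_p(T^{-1})$. Hence
\begin{equation}\label{Gt}
\tilde G-G=O_p(T^{-1}).
\end{equation}

(i). Write $x_t=\Sigma_u^{1/2}z_t$, $Q:=\Sigma_u^{1/2}P\Sigma_u^{1/2}$ and $D:=I-Q$. Since $I-x_tx_t'P=\Sigma_u^{1/2}(D-\zeta_tQ)\Omega^{1/2}$, expanding (\ref{Ghat}) gives
\begin{align*}
\hat G_k={}&\tilde A'(I-D^{k+1})\tilde A\\
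&+\sum_{l=1}^k(-1)^l\sum_{j_0+\cdots+j_l\le k-l}\U_l\big[\tilde A'QD^{j_0}\zeta_{t_1}QD^{j_1}\cdots\zeta_{t_l}QD^{j_l}\tilde A\big].
\end{align*}
Condition on $P$, $\hat A$ and the factors, and rotate so that $D$ is diagonal. Substitute $Q=I-D$. By Lemma \ref{l1}(i), every term of the double sum that contains a factor $D$ is $O_p(\|D\|T^{-1/2})=o_p(T^{-1/2})$. Also $\|D\|^{k+1}=o_p(T^{-1/2})$ by (\ref{pilot}), because $\beta<\beta_{k+1}$ is equivalent to $(k+1)(1/2-\beta)>1/2$.

Write $\tilde A=E\tilde G^{1/2}$ with $E$ a frame. Lemma \ref{l1}(ii) and (\ref{Gt}) yield
\[
\sqrt T(\hat G_k-G)\xrightarrow{d}G_*^{1/2}\Big(\sum_{l=1}^k(-1)^l\gamma^{(l-1)/2}Y_l\Big)G_*^{1/2},
\]
jointly with the standardized factor moments and independently of their limit. The delta method gives the variance $v_k$, and $\hat v_k\xrightarrow{p}v_k$ by continuity.

(ii). Let $S:=\sum_tx_tx_t'$. Given $\hat A$, the matrix $p(\hat A'S^{-1}\hat A)^{-1}$ is Wishart with $T-K-1-p+q$ degrees of freedom and scale $\tilde G^{-1}$ \citep[Theorem 3.2.11]{muir}. With (\ref{Gt}), this gives $\sqrt T(\hat G_\infty-G)\xrightarrow{d}(1-\gamma)^{-1/2}G_*^{1/2}YG_*^{1/2}$. We conclude as in (i). {\bf Q.E.D.}

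\section{Least Favorable Priors on Dense Matrices}

We use a block version of the bidiagonalization of \cite{gk}. Its use for Gaussian matrices goes back to \cite{silv} and \cite{de}; see \cite{bv} for spiked models. Here we track a hidden low rank signal through successive steps.

Fix $m\ge q$. Let $M$ be $m\times m$, and let $b$ be $m\times q$ with $\|b\|\le1$. Let $\mathcal L_{d,d'}(M,b)$ be the law of the $d\times d'$ matrix
\[
X=\mathcal Z+UMV',\qquad V'=[\,b,\ (I-bb')^{1/2}\tilde V'\,].
\]
Here $\mathcal Z$ has i.i.d.\ standard normal elements, $U$ is a $d\times m$ Haar frame, $\tilde V$ is a $(d'-q)\times m$ Haar frame, and the three are independent.

\begin{lemma}\label{l2}
(i). Let $z$ be an $m\times q$ standard Gaussian matrix, and let $S$ be an independent $q\times q$ Wishart matrix with $d-m$ degrees of freedom and identity scale. Put
\begin{equation}\label{step}
r=Mb+z,\quad W=r'r+S,\quad b^+=rW^{-1/2},\quad M^+=(I-bb')^{1/2}M'.
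\end{equation}
Given these, draw $X^+\sim\mathcal L_{d'-q,d}(M^+,b^+)$. Let $O$ be an independent $d\times d$ Haar matrix. Then
\[
O\left[\begin{pmatrix}W^{1/2}\\0\end{pmatrix},\ (X^+)'\right]\sim\mathcal L_{d,d'}(M,b).
\]
(ii). Suppose $d\asymp d'\asymp T$, $\|M\|^2=o(T)$ and $\|Mb\|^2=o(\sqrt T)$. Then the TV distance between $\mathcal L_{d,d'}(M,b)$ and the law of $\mathcal Z$ tends to zero.
\end{lemma}

{\bf Proof of Lemma \ref{l2}}. (i). Split $X=[X_a,X_b]$ after column $q$, so that $X_a=\mathcal Z_a+UMb$ and $X_b'=\mathcal Z_b'+\tilde VM^+U'$. The matrices $z:=U'\mathcal Z_a$ and $S:=\mathcal Z_a'(I-UU')\mathcal Z_a$ have the stated joint law. Moreover $U'X_a=r$ and $X_a'X_a=W$.

Draw $O_1$ uniformly among the orthogonal matrices whose first $q$ columns are $X_aW^{-1/2}$. The first $q$ columns of $U'O_1$ equal $b^+$. Given $(U,\mathcal Z_a)$, the other columns form a matrix $\Psi$ that satisfies $\Psi\Psi'=I-b^+(b^+)'$ and whose law is invariant under right rotations. So $\Psi$ is distributed as $(I-b^+(b^+)')^{1/2}$ times a transposed Haar frame. Also $\mathcal Z_b'O_1$ is standard Gaussian and independent of $(U,\mathcal Z_a,O_1,\tilde V)$. Thus $X^+:=X_b'O_1$ has the required conditional law, and the bracketed matrix is $O_1'X$. Finally, $OO_1'$ is Haar and independent of $X$, and the law of $X$ is invariant under left rotations.

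(ii). One plus the $\chi^2$ divergence equals $\E\exp\langle UMV',U_\circ MV_\circ'\rangle$, where the subscript denotes an independent copy. Put $\xi:=\sqrt T\|U'U_\circ\|$ and $\tilde\xi:=\sqrt T\|\tilde V'\tilde V_\circ\|$. The absolute value of the exponent is at most
\[
m\|Mb\|^2T^{-1/2}\xi+m\|M\|^2T^{-1}\xi\tilde\xi=o(1)(\xi+\xi\tilde\xi).
\]
Each element of $U'U_\circ$ or $\tilde V'\tilde V_\circ$ is distributed as a coordinate of a uniform unit vector. Hence $\E\exp\{c(\xi^2+\tilde\xi^2)\}\le C$, and the divergence tends to zero. {\bf Q.E.D.}

\medskip
We iterate (\ref{step}) with the dimensions $d_0:=p$, $d_1:=T$ and $d_{j+1}:=d_{j-1}-q$. Starting from $\bar M_1=M$ and $\bar b_0=b_0$, the noiseless version of the recursion is
\begin{equation}\label{rec}
\begin{gathered}
\bar r_j=\bar M_j\bar b_{j-1},\qquad\Lambda_j=\bar r_j'\bar r_j,\qquad\bar b_j=\bar r_j(d_jI+\Lambda_j)^{-1/2},\\
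\bar M_{j+1}=(I-\bar b_{j-1}\bar b_{j-1}')^{1/2}\bar M_j'.
\end{gathered}
\end{equation}
Fix $k\ge1$ and let
\begin{equation}\label{eps}
\epsilon:=T^{-\theta_0},\qquad\frac1{2k+2}<\theta_0<\frac1{2k}.
\end{equation}
Then $\epsilon^{k+1}\sqrt T\to0$ and $\epsilon^k\sqrt T\to\infty$. The next lemma concerns (\ref{rec}) when $b_0$ is a single column, with the same numbers $d_j$. Let $e_0,\ldots,e_k$ be the standard basis of $\mathbb R^{k+1}$.

\begin{lemma}\label{l3}
There are constants $C_1,\ldots,C_k$ with the following property. For every fixed $h\in\mathbb R^k$ and all large $T$, there is a $(k+1)\times(k+1)$ matrix $M(h)$ with $\|M(h)\|^2=O(\epsilon T)$ such that, for $b_0=e_0$,

(i). $\Lambda_j=3C_j\epsilon^jT+h_j\sqrt{d_j}$ for $j\le k$, and $\Lambda_{k+1}=o(\sqrt T)$;

(ii). the number $\varphi(h):=1-e_0'(I+M(h)'M(h)/T)^{-1}e_0$ is $O(\epsilon)$, and
\[
\sqrt T\,[\varphi(0)-\varphi(h)]\to\sum_{j=1}^k(-1)^j\gamma^{(j-1)/2}h_j .
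\]
\end{lemma}

{\bf Proof of Lemma \ref{l3}}. (i). Take $M$ symmetric and tridiagonal, with zero diagonal and $M_{j-1,j}=\sqrt{x_j}$ for $j=1,\ldots,k$. We claim that $\bar b_j$ lies in the span of $e_0,\ldots,e_j$ and depends only on $x_1,\ldots,x_j$. Let $\tau_j$ denote its coefficient on $e_j$, so that $\tau_0=1$.

Suppose the claim holds before step $j$. By (\ref{rec}), $\bar M_j$ is $M$ multiplied on the left and right by products of the contractions $(I-\bar b_i\bar b_i')^{1/2}$, $i\le j-2$. These preserve the span of $e_0,\ldots,e_{j-2}$ and fix all later basis vectors. Hence $\bar r_j$ is the sum of $\sqrt{x_j}\tau_{j-1}e_j$ and a vector in the span of $e_0,\ldots,e_{j-1}$ that depends only on $x_1,\ldots,x_{j-1}$. This proves the claim. Writing $a_j$ for the squared norm of the latter vector, we have $a_1=0$ and
\[
\Lambda_j=x_j\tau_{j-1}^2+a_j,\qquad a_j\le4\|\bar b_{j-1}\|^2\max_{i<j}x_i,\qquad\tau_j^2=\frac{x_j\tau_{j-1}^2}{d_j+\Lambda_j}.
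\]

We now show by induction that any values $\Lambda_j\in[2C_j\epsilon^jT,4C_j\epsilon^jT]$ can be attained, with $x_j\asymp\epsilon T$ and $\tau_j^2\asymp\|\bar b_j\|^2\asymp\epsilon^j$. The implied constants depend only on $C_1,\ldots,C_j$ and $\gamma$. If this holds before step $j$, then $a_j\le C_j\epsilon^jT$ for a constant $C_j>0$ that depends only on the earlier constants. The choice $x_j:=(\Lambda_j-a_j)/\tau_{j-1}^2$ then gives the statement at step $j$.

By (\ref{eps}), the values required in (i) lie in these intervals for large $T$. Also $\|M\|^2\le4\max_jx_j=O(\epsilon T)$ and $\Lambda_{k+1}\le\|M\|^2\|\bar b_k\|^2=O(\epsilon^{k+1}T)=o(\sqrt T)$.

(ii). Put $\varphi_j:=\bar r_j'(TI+\bar M_j\bar M_j')^{-1}\bar r_j$, so that $0\le\varphi_j\le\Lambda_j/T=O(\epsilon^j)$. The identity $M'(TI+MM')^{-1}M=I-T(TI+M'M)^{-1}$ gives $\varphi_1=\varphi(h)$. By (\ref{rec}), $\bar M_{j+1}'\bar M_{j+1}=\bar M_j\bar M_j'-\bar r_j\bar r_j'$. The same identity and the Sherman--Morrison formula give
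\[
\varphi_{j+1}=\|\bar b_j\|^2-T\,\bar b_j'(TI+\bar M_j\bar M_j'-\bar r_j\bar r_j')^{-1}\bar b_j=\frac{\Lambda_j-T\varphi_j/(1-\varphi_j)}{d_j+\Lambda_j}.
\]
Equivalently,
\[
\frac{\varphi_j}{1-\varphi_j}=\frac{\Lambda_j-(d_j+\Lambda_j)\varphi_{j+1}}{T}.
\]
Subtract this equation at $0$ from the one at $h$, and put $\dot\varphi_j:=\sqrt T[\varphi_j(h)-\varphi_j(0)]$. We obtain
\[
(1+o(1))\dot\varphi_j=(1+o(1))\sqrt{d_j/T}\,h_j-(d_j/T+o(1))\dot\varphi_{j+1},\qquad j\le k,
\]
and $\dot\varphi_{k+1}=o(1)$. The ratio $d_j/T$ tends to $1$ for odd $j$ and to $\gamma$ for even $j$. Solving backwards gives $\dot\varphi_1\to\sum_j(-1)^{j-1}\gamma^{(j-1)/2}h_j$. {\bf Q.E.D.}

\begin{lemma}\label{l4}
Let $E$ be a $p\times q$ frame, let $[E,E_\perp]$ be orthogonal, and put $m:=q(k+1)$. Let the $m\times q$ matrix $b_0$ be the direct sum of $q$ copies of $e_0$. Put $V:=Eb_0'+E_\perp\tilde V(I-b_0b_0')$, with $\tilde V$ a Haar frame. For every fixed $h=(h_{ij})\in\mathbb R^{q\times k}$ there is a nonrandom symmetric matrix $\Upsilon_h$ with $\|\Upsilon_h\|=O(\epsilon)$ such that $\tilde\Omega_h:=I+V\Upsilon_hV'$ has the following properties.

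(i). $E'\tilde\Omega_hE$ is nonrandom and diagonal, with $i$th element
\[
1+T^{-1/2}\Big(\sum_{j=1}^k(-1)^j\gamma^{(j-1)/2}h_{ij}+o(1)\Big).
\]

(ii). A kernel that does not depend on $h$ maps $N(h,2I_{qk})$ to a law within $o(1)$ in TV of the mixture $\E P_{\tilde\Omega_h}$.
\end{lemma}

{\bf Proof of Lemma \ref{l4}}. Let $M$ be the direct sum of the matrices $M(h_{i\cdot})$, $i=1,\ldots,q$, of Lemma \ref{l3}. The recursion (\ref{rec}) then splits into $q$ single column recursions, and
\[
\Lambda_j=3C_j\epsilon^jT\,I+\sqrt{d_j}\,\diag(h_{1j},\ldots,h_{qj}),\qquad j\le k.
\]
Define
\[
F:=I+[(1-\varphi(0))^{-1/2}-1]EE',\qquad\tilde\Omega_h:=F(I+VM'MV'/T)^{-1}F .
\]
Since $V$ is a frame and $E=Vb_0$, this matrix has the stated form. Also $E'\tilde\Omega_hE$ is diagonal with elements $(1-\varphi(h_{i\cdot}))/(1-\varphi(0))$. So (i) follows from Lemma \ref{l3}(ii).

For (ii), note that $F$ does not depend on $h$. It suffices to generate a $T\times p$ matrix $X_1$ whose rows, given $V$, are i.i.d.\ $N(0,I+VM'MV'/T)$. We work in the basis $[E,E_\perp]$. Write $X_1=\mathcal Z+\mathcal GMV'/\sqrt T$, with $\mathcal G$ a $T\times m$ standard Gaussian matrix. Given $\mathcal G'\mathcal G$, the law of $X_1$ is $\mathcal L_{d_1,d_0}(M_1,b_0)$, where $M_1:=(\mathcal G'\mathcal G/T)^{1/2}M$.

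Apply Lemma \ref{l2}(i) $k$ times. Step $j$ starts from $(M_j,b_{j-1})$, uses new independent variables $(z_j,S_j)$, and produces $(r_j,W_j,b_j,M_{j+1})$. It follows that $X_1$ can be generated from $(W_1,\ldots,W_k,X_{k+1})$ by a kernel that does not depend on $h$. Given all earlier variables, $X_{k+1}\sim\mathcal L_{d_{k+1},d_k}(M_{k+1},b_k)$.

We claim that
\begin{equation}\label{close}
M_j-\bar M_j=O_p(1),\qquad b_{j-1}-\bar b_{j-1}=O_p(T^{-1/2}),\qquad j\le k+1.
\end{equation}
This holds for $j=1$. Suppose it holds for some $j\le k$. Since $\|\bar M_j\|\le\|M\|=O(\sqrt{\epsilon T})$, we get $r_j-\bar r_j=O_p(1)$, and hence
\begin{equation}\label{shift}
r_j'r_j=\Lambda_j+O_p(1+\sqrt{\epsilon T})=\Lambda_j+o_p(\sqrt T).
\end{equation}
Thus $W_j=d_jI+\Lambda_j+O_p(\sqrt T)$, and $W_j^{-1/2}=(d_jI+\Lambda_j)^{-1/2}+O_p(T^{-1})$. This gives $b_j-\bar b_j=O_p(T^{-1/2})$. The bound for $M_{j+1}$ is immediate if $j=1$, because $b_0=\bar b_0$. For $j\ge2$ it follows because $\|\bar b_{j-1}\|\to0$ and $b\mapsto(I-bb')^{1/2}$ is Lipschitz near zero. This proves (\ref{close}).

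For fixed $q$, the density of $(S_j-d_jI)/\sqrt{d_j}$ converges pointwise to the GOE density, by Stirling's formula. By Scheff\'e's lemma the convergence holds in TV. Now $S_j$ is independent of $r_j$ and of all earlier variables. Given these variables, (\ref{shift}) shows that the law of
\[
(W_j-d_jI-3C_j\epsilon^jT\,I)/\sqrt{d_j}
\]
is within $o_p(1)$ in TV of the law of $\diag(h_{1j},\ldots,h_{qj})+Y_j$, with $Y_j$ a GOE matrix.

By (\ref{close}) and Lemma \ref{l3}, $\|M_{k+1}\|^2=o_p(T)$ and $\|M_{k+1}b_k\|^2=o_p(\sqrt T)$. So by Lemma \ref{l2}(ii), the conditional law of $X_{k+1}$ is within $o_p(1)$ in TV of the standard Gaussian law. Coupling the $k+1$ steps in turn shows that the joint law is within $o(1)$ of the product of these limiting laws. In that product only the diagonals of the $k$ matrices depend on $h$, and their law is $N(h,2I_{qk})$. Everything else can be generated by the kernel. {\bf Q.E.D.}

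\section{From Dense to Sparse Precision Matrices}

The matrices $\tilde\Omega_h$ are dense. We now add sparse noise in two ways that the data cannot distinguish. In the first, the noise is independent of the dense perturbation. In the second, it cancels most elements of that perturbation. We combine moment matching, as in \cite{lns} and \cite{cl}, with Lindeberg's replacement argument.

\begin{lemma}\label{l5}
Let $\Omega_0$ satisfy Assumption \ref{a4}. Let $\delta=T^{-\theta_1}$ and $s=T^{\theta_2}$, where $0<1/2-\theta_1<\theta_2<1/2$. There is a kernel $\mathcal K$ with the following property. For every symmetric $\Delta$ with $\|\Delta\|_\infty\le\delta/p$ there is a random precision matrix $\Omega^\Delta$ such that, uniformly in $\Delta$,

(i). $\Omega^\Delta-\Omega_0$ has $O(s)$ nonzero elements per row, and $\|\Omega^\Delta-\Omega_0\|_{l_\infty}=O(s/\sqrt T)$;

(ii). the TV distance between $\E P_{\Omega^\Delta}$ and $\mathcal KP_{\Omega_0+\Delta}$ tends to zero;

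(iii). $a'(\Omega^\Delta-\Omega_0-\Delta)b=o_p(T^{-1/2})$ for nonrandom unit vectors $a,b$.
\end{lemma}

{\bf Proof of Lemma \ref{l5}}. The proof has five steps.

{\it Step 1. Adding noise by transforming the data.} Put $\Sigma_0:=\Omega_0^{-1}$, and let $c_0$ be a small constant. For symmetric $N$, real or complex, with $\|N\|_{l_\infty}\le c_0$, define $\Gamma(N):=(I+N\Sigma_0)^{1/2}$ by its power series. A prime denotes transposition without conjugation. Termwise comparison gives $\Omega_0\Gamma'=\Gamma\Omega_0$, so $\Gamma\Omega_0\Gamma'=\Omega_0+N$. Therefore
\[
\Omega(N):=\Gamma(\Omega_0+\Delta)\Gamma'=\Omega_0+N+\Delta(N),\qquad\Delta(N):=\Gamma\Delta\Gamma'.
\]
The map $\Gamma$ is bounded and Lipschitz in $\|\cdot\|_{l_\infty}$. Hence
\begin{equation}\label{lip}
\|\Delta(N)-\Delta(\tilde N)\|_\infty\le C\|N-\tilde N\|_{l_\infty}\,\delta/p .
\end{equation}
For real $N$, let $\mathcal P(N):=P_{\Omega(N)}$ if $\|N\|_{l_\infty}\le c_0$, and $\mathcal P(N):=P_{\Omega_0}$ otherwise. In the first case, multiplying each observation by $(\Gamma')^{-1}$ turns $P_{\Omega_0+\Delta}$ into $\mathcal P(N)$. So if the law of $N$ does not depend on $\Delta$, then $\E\mathcal P(N)=\mathcal KP_{\Omega_0+\Delta}$ for a kernel that does not depend on $\Delta$.

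{\it Step 2. Moving an atom without changing moments.} Put $\pi:=s/p$ and $L:=\lceil3\log_2p\rceil$. Let $\varrho$ be the arcsine law on $[-1,1]$, and let $\mathcal T_r$ be the Chebyshev polynomials. The function $\mathcal Q(x,u):=1+2\sum_{r=1}^L\mathcal T_r(x)\mathcal T_r(u)$ satisfies $\int\mathcal Q(x,u)f(u)\varrho(du)=f(x)$ for every polynomial $f$ of degree at most $L$. For $|x|\le1/2$ we have $|d\mathcal T_r(x)/dx|\le2r$, and so $|\mathcal Q(0,u)-\mathcal Q(-x,u)|\le4L^2|x|$. Consequently, for $|x|\le\pi/(4L^2)$,
\[
\nu_x:=(1-\pi)\,\mathrm{Dirac}_{-x}+\big[\pi+(1-\pi)\{\mathcal Q(0,u)-\mathcal Q(-x,u)\}\big]\varrho(du)
\]
is a probability measure on $[-1,1]$. Its first $L$ moments do not depend on $x$. In particular it has mean zero and variance at most $\pi$. Its continuous part has mass $\pi$, and we call a draw from that part active.

{\it Step 3. The sparse matrix.} Noise that cancels $\Delta$ also changes $\Delta(N)$, so we cancel in stages. Fix an integer $J\ge2/\theta_1$ and put $\eta_l:=\delta^{(l-1)/2}/(2\sqrt T)$. Start with $N_0:=0$ and $\Delta^{(1)}:=\Delta$.

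At stage $l=1,\ldots,J$, draw a symmetric matrix $N^{(l)}$. Given the earlier stages, its elements on and above the diagonal are independent, and $N^{(l)}_{ij}/\eta_l$ has law $\nu_x$ with $x=\Delta^{(l)}_{ij}/\eta_l$. Then set
\[
N_l:=N_{l-1}+N^{(l)},\qquad\Delta^{(l+1)}:=\Delta(N_l)-\Delta(N_{l-1}).
\]
Before it is used, $\Delta^{(l)}$ is reset to zero if it is undefined or violates
\begin{equation}\label{adm}
\|\Delta^{(l)}\|_\infty\le\pi\eta_l/(4L^2).
\end{equation}

The indicators of active elements are i.i.d.\ Bernoulli$(\pi)$. Let $\mathcal E$ be the event that every row has at most $2s$ active elements at every stage. Chernoff's bound gives $\Pr(\mathcal E^c)\le Jpe^{-s/3}$. On $\mathcal E$,
\begin{equation}\label{rows}
\|N^{(l)}\|_{l_\infty}\le2s\eta_l+p\pi\eta_l=3s\eta_l\to0 .
\end{equation}
For large $T$ no reset occurs on $\mathcal E$. Indeed, (\ref{adm}) holds for $l=1$ because $\delta\sqrt TL^2/s\to0$. For later stages, (\ref{lip}) and (\ref{rows}) give $\|\Delta^{(l+1)}\|_\infty\le C\delta^{1/2}\pi\eta_{l+1}$, and $\delta^{1/2}L^2\to0$.

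Define $\Omega^\Delta:=\Omega_0+\sum_{l=1}^J(N^{(l)}+\Delta^{(l)})$ on $\mathcal E$, and $\Omega^\Delta:=\Omega_0$ otherwise. An inactive element of $N^{(l)}$ equals $-\Delta^{(l)}_{ij}$, so (i) holds. On $\mathcal E$ the sum of the $\Delta^{(l)}$ telescopes, and
\begin{equation}\label{resid}
\|\Omega(N_J)-\Omega^\Delta\|_F=\|\Delta^{(J+1)}\|_F\le s\eta_{J+1}\le\delta^{J/2}\le1/T .
\end{equation}
The Kullback--Leibler divergence between the two corresponding laws of the sample is thus $O(1/T)$. So $\E P_{\Omega^\Delta}$ is within $o(1)$ in TV of $\E\mathcal P(N_J)$.

{\it Step 4. Proof of (ii).} Consider a second scheme, in which all the variables $N^{(l)}_{ij}/\eta_l$ are independent with law $\nu_0$. This scheme does not depend on $\Delta$, and Step 1 provides its kernel $\mathcal K$. It remains to show that $\E\mathcal P(N_J)$ is asymptotically the same under the two schemes.

Order the at most $Jp^2$ variables stage by stage. Consider the hybrid schemes in which an initial segment is drawn as in Step 3 and the rest as in the second scheme. Two consecutive hybrids differ in one variable $z$, in position $(i,j)$ say. The other variables have the same joint law under both hybrids. Given these, the two laws of $z$ are supported on $|z|\le1/(2\sqrt T)$, and by Step 2 they have the same first $L$ moments.

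Write $N_J=N^-+zI_{ij}$, where $I_{ij}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. As in (\ref{rows}), $\|N^-\|_{l_\infty}=O(s/\sqrt T)$ except with probability $Jpe^{-s/3}$. Fix such an $N^-$. For complex $z$ with $|z|\le2T^{-1/2}$, put $\Omega_z:=\Omega(N^-+zI_{ij})$. Its real part has eigenvalues at least $c$, and (\ref{lip}) gives $\|\operatorname{Im}\Omega_z\|_F\le C|z|$. In particular $\det\Omega_z\ne0$. So the Gaussian density $f_z$ of the sample extends holomorphically in $z$ at every sample point, and
\[
\int|f_z|=\left(\frac{|\det\Omega_z|}{\det\operatorname{Re}\Omega_z}\right)^{T/2}=\prod_{r=1}^p(1+\chi_r^2)^{T/4}\le e^{CT|z|^2}\le C .
\]
Here the $\chi_r$ are the eigenvalues of $(\operatorname{Re}\Omega_z)^{-1/2}(\operatorname{Im}\Omega_z)(\operatorname{Re}\Omega_z)^{-1/2}$.

Cauchy's formula on $|z|=T^{-1/2}$ gives $f_z=\sum_rz^rf^{(r)}$ with $\int|f^{(r)}|\le CT^{r/2}$. The terms with $r\le L$ have the same expectation under the two hybrids. The remaining terms have total $L_1$ norm at most $C2^{-L}$. Summing over all replacements bounds the TV distance by $CJp^2(2^{-L}+Jpe^{-s/3})$, which tends to zero.

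{\it Step 5. Proof of (iii).} Write $N:=N_J$. By Step 2, each $N^{(l)}_{ij}$ has conditional mean zero and conditional variance at most $\pi/T$. The elements of $N$ on and above the diagonal are therefore uncorrelated, with variance $O(s/(pT))$. For nonrandom vectors $u,v$ of bounded norm,
\[
u'Nv=O_p\big(\sqrt{s/(pT)}\big),\qquad\|Nu\|^2=O_p(s/T).
\]
Both quantities are $o_p(T^{-1/2})$, since $s=o(\sqrt T)$. On $\mathcal E$ the power series gives
\[
|u'(\Gamma-I)v|\le\tfrac12|u'N\Sigma_0v|+C\|Nu\|\|N\Sigma_0v\|,\qquad\|(\Gamma-I)'u\|\le C\|Nu\|.
\]
Since $\|\Delta\|\le\delta\le1$, each term on the right of
\begin{align*}
a'(\Omega(N)-\Omega_0-\Delta)b={}&a'Nb+a'(\Gamma-I)\Delta b+b'(\Gamma-I)\Delta a\\
&+a'(\Gamma-I)\Delta(\Gamma-I)'b
\end{align*}
is $o_p(T^{-1/2})$. Together with (\ref{resid}), this proves (iii). {\bf Q.E.D.}

\section{Proofs of Theorems 2 and 3}

Call a family $(Q_{T,t})_{t\in\mathbb R}$ locally asymptotically normal (LAN) with information $1/v$ if, under $Q_{T,0}$,
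\[
\ln(dQ_{T,t}/dQ_{T,0})=t\xi_T-t^2/(2v)+o_p(1),\qquad\xi_T\xrightarrow{d}N(0,1/v).
\]

\begin{lemma}\label{l6}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, with $\beta>\beta_k$ and $v_k>0$. For each $t\in\mathbb R$ and all large $T$ there is a prior $\Pi_{T,t}$ on $\mathcal N_T$, with $\alpha=\alpha_0$ and $B=B_0$, such that

(i). $\sqrt T(\psi(\vartheta)-\psi(\vartheta_0))\to t$ in probability under $\Pi_{T,t}$;

(ii). the marginal law of the data is within $o(1)$ in TV of the image of $Q_{T,t}$ under a kernel that does not depend on $t$, where $(Q_{T,t})$ is LAN with information $1/v_k$.
\end{lemma}

{\bf Proof of Lemma \ref{l6}}. Since $\beta>\beta_k$ means $1/2-\beta<1/(2k)$, we can choose
\[
\max\Big(\frac12-\beta,\frac1{2k+2}\Big)<\theta_1<\theta_0<\frac1{2k},\qquad\frac12-\theta_1<\theta_2<\min\Big(\beta,\frac12\Big).
\]
Write $G_*^{1/2}HG_*^{1/2}=O\diag(\rho_1,\ldots,\rho_q)O'$ with $O$ orthogonal, so that $\sigma_u^2=2\sum_i\rho_i^2$. Let $G_0:=A_0'\Omega_0A_0/p$. Apply Lemma \ref{l4} with
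\[
E:=p^{-1/2}\Omega_0^{1/2}A_0G_0^{-1/2}O,\qquad h_{ij}:=2t\rho_i(-1)^j\gamma^{(j-1)/2}/v_k,
\]
and put $\Delta:=\Omega_0^{1/2}(\tilde\Omega_h-I)\Omega_0^{1/2}$.

By Assumption \ref{a4}, the elements of $\Omega_0^{1/2}E=p^{-1/2}\Omega_0A_0G_0^{-1/2}O$ are $O(p^{-1/2})$. By the tail bound for a uniform unit vector and a union bound, $\|\Omega_0^{1/2}E_\perp\tilde V\|_\infty=O_p(\sqrt{\ln p/p})$. Hence $\|\Delta\|_\infty=O_p(\epsilon\ln p/p)$, and $\|\Delta\|_\infty\le\delta/p$ with probability approaching one. On that event draw $\Omega=\Omega^\Delta$ from Lemma \ref{l5}. Otherwise set $\Omega=\Omega_0$. For the factors set
\[
\lambda=\lambda_*+\frac{t\,\Sigma_*g_\lambda}{v_k\sqrt T},\qquad\Sigma_f=\Sigma_*+\frac{2t\,\Sigma_*H_f\Sigma_*}{v_k\sqrt T}.
\]
This defines $\Pi_{T,t}$. By Lemma \ref{l5}(i) and $s=o(\bar s)$, it is supported on $\mathcal N_T$ for large $T$.

(i). By Lemma \ref{l5}(iii),
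\[
G=G_0^{1/2}O(E'\tilde\Omega_hE)O'G_0^{1/2}+o_p(T^{-1/2}).
\]
Lemma \ref{l4}(i) then gives
\[
\sqrt T\tr[H(G-G_0)]\xrightarrow{p}\sum_{i,j}\rho_i(-1)^j\gamma^{(j-1)/2}h_{ij}=t(v_k-\sigma_f^2)/v_k .
\]
The changes in $\lambda$ and $\Sigma_f$ contribute $t\sigma_f^2/v_k$. Assumption \ref{a3} gives (i).

(ii). Since $\alpha$ and $B$ are fixed, the data are equivalent to the two independent samples $(u_t)$ and $(f_t)$. Compose the kernel of Lemma \ref{l4}(ii), multiplication by $\Omega_0^{-1/2}$, and the kernel of Lemma \ref{l5}. This maps $N(h,2I_{qk})$ to within $o(1)$ of the marginal law of $(u_t)$.

Let $Q_{T,t}$ be the product of $N(h,2I_{qk})$ and the law of the factors. The first component is a Gaussian shift in $t$, with information $2\sum_{i,j}\rho_i^2\gamma^{j-1}/v_k^2=(v_k-\sigma_f^2)/v_k^2$. The second is a smooth Gaussian model of fixed dimension, and it is LAN with information $\sigma_f^2/v_k^2$. The two add up to $1/v_k$. {\bf Q.E.D.}

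\medskip
{\bf Proof of Theorem \ref{t2}}. (i). The claim is trivial if $v_k=0$. By monotone convergence we may take $\ell$ bounded, and it is then uniformly continuous. The H\'ajek--Le Cam minimax theorem \citep[Theorem 3.11.5]{vw} states that, in a LAN family with information $1/v$, any possibly randomized statistics $\tilde t_T$ satisfy
\[
\sup_{\mathcal I}\ \liminf_T\ \max_{t\in\mathcal I}\E_{Q_{T,t}}\ell(\tilde t_T-t)\ge\E\,\ell(\sqrt vZ),
\]
where $\mathcal I$ ranges over the finite subsets of $\mathbb R$.

Given estimators $\tilde\psi$, let $\tilde t_T$ be $\sqrt T(\tilde\psi-\psi(\vartheta_0))$ evaluated on the output of the kernel in Lemma \ref{l6}. By that lemma, for each fixed $t$,
\[
\E_{Q_{T,t}}\ell(\tilde t_T-t)=\int\E_\vartheta\,\ell\big(\sqrt T(\tilde\psi-\psi(\vartheta))\big)\,d\Pi_{T,t}(\vartheta)+o(1).
\]
The integral is at most the supremum over $\mathcal N_T$. This proves (i).

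(ii). Combine (i) with Theorem \ref{t1}(i), which holds along every sequence in $\mathcal N_T$.

(iii). If $\beta\ge1/2$, then (i) applies for every $k$, and we let $k\to\infty$. For $\gamma<1$ the matching upper bound is Theorem \ref{t1}(ii). For $\gamma\ge1$ and $H\ne0$ we have $v_k\to\infty$, so $\E\,\ell(\sqrt{v_k}Z)\to\sup\ell$. {\bf Q.E.D.}

\medskip
{\bf Proof of Theorem \ref{t3}}. Part (i) and the upper bound in (iii) follow from Theorem \ref{t1}, applied along arbitrary sequences in $\mathcal N_T$.

For the lower bounds, take any finite $k$ with $\beta>\beta_k$, and let $t_0<0$ and $t_1>t$. By Lemma \ref{l6}(i), $\Pi_{T,t_0}(\psi\le0)\to1$ and $\Pi_{T,t_1}(\psi\ge t/\sqrt T)\to1$. By Lemma \ref{l6}(ii), a test as in part (ii) gives a test of $Q_{T,t_0}$ against $Q_{T,t_1}$ with asymptotic level at most $a$. Its power is at least the worst case power of the original test, up to $o(1)$.

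By LAN, the log likelihood ratio of these two laws converges under $Q_{T,t_0}$ to $N(-d^2/2,d^2)$, where $d:=(t_1-t_0)/\sqrt{v_k}$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(d-z_a)$. Letting $t_0\uparrow0$ and $t_1\downarrow t$ gives (ii).

For (iii), take $t_0=-t_1$. The average of the two error probabilities is asymptotically at least $\Phi(-d/2)=\Phi(-t_1/\sqrt{v_k})$. Let $t_1\downarrow t$.

When $\beta\ge1/2$ these bounds hold for every $k$. Letting $k\to\infty$ gives the remaining statements; for $\gamma\ge1$, the error probability $1/2$ is attained by a coin toss. {\bf Q.E.D.}

\end{document}
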